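# Low-Rank Coordination of Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*—Madjidian and Mirkin showed that identical linear agents with quadratic costs, coupled by a constraint on their average, are optimally controlled by local feedback plus one shared average. We study agents that differ from each other but individually satisfy the same assumptions. We derive the optimal controller and characterize when plain averaging remains optimal. For agents drawn from a compact class, $O(\log(1/\varepsilon))$ scalar averages suffice to stabilize the group, meet the constraint exactly, and keep the total excess cost below $\varepsilon$ for unit initial states, whatever the number of agents. For a compact semialgebraic class, either boundedly many averages give the exact optimum, or this order is necessary in the worst case, even for dynamic linear time-invariant controllers. For a compact class that is the closure of a connected open set, we find the exact leading constant. It depends only on the number of inputs per agent and on the poles of the locally optimal loops.

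## I. INTRODUCTION

A controller for a large group need not be sparse to be easy to implement. It may be enough that the agents interact through a few weighted sums. Madjidian and Mirkin [1, Thm. 3.1] proved that this structure is optimal for an LQR problem with a constraint on the group average. Their proof uses an orthogonal change of coordinates that mixes the agents, so it requires identical dynamics and identical costs. They named heterogeneous agents as a direction for further work.

Later results relax other assumptions or cover special kinds of heterogeneity. Delayed and sampled communication between identical agents is treated in [2]. Heterogeneous agents with symmetric Hurwitz state matrices admit an averaging law under an $H^\infty$ criterion [3]. A team made of several homogeneous subpopulations is optimally controlled by sharing one mean per subpopulation [4], which gives no reduction when all agents differ. Decentralized control of non-identical agents with mean-field costs is studied in [5], in the limit of many agents. In numerical analysis, upper bounds are known for the singular values associated with structured Lyapunov and Riccati equations [6]–[8]; see Remark 4.1.

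Here we ask how many shared signals the problem of [1] requires when the agents differ. Each agent has $n$ states and $m$ inputs and satisfies the assumptions of [1, Thm. 3.1]. We first show that the optimal gain is the averaging law plus a term whose rank we compute exactly (Theorem 3.1). This rank can grow linearly with the number of agents.

We then let the agents range over a compact class. Let $r_\varepsilon$ be the least rank of the coordination term with which every group from the class, of any size, can be brought within $\varepsilon$ of its optimum by a finite-dimensional linear time-invariant (LTI) controller. Our main result, Theorem 4.7, shows that $r_\varepsilon=O(\ln(1/\varepsilon))$. If the class is the closure of a connected open set, then

$$r_\varepsilon=(1+o(1))\,\frac{m\ln(1/\varepsilon)}{4\ln(1/\rho)},$$

where $\rho\in(0,1)$ is a rational approximation constant of the set of local closed-loop poles. A static controller attains this rate, and no dynamic one improves on it. The theorem also gives the order of $r_\varepsilon$ for every compact semialgebraic class, including those with a single free parameter.

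Section II shows that plain averaging can destabilize a heterogeneous group. Section III gives the exact solution, Section IV determines the required rank, and Section V concludes.

*Notation:* $M'$ is a transpose, ${}^*$ denotes an adjoint or a complex conjugate, and $e_i$ is a standard basis vector. The Euclidean, $L^2(\mathbb R^+)$, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$. The $j$th largest singular value is $\sigma_j$. Real spaces are complexified when convenient.

## II. MOTIVATING EXAMPLE: ONE AGENT THAT DIFFERS

### A. Problem description

Take 28 agents with the same transfer function $1/(s+1)^3$ from $u_i$ to $y_i$, realized by $(A,B)$ with the state $x_i=(y_i,\dot y_i,\ddot y_i)'$. Their inputs must sum to zero. Agent $i$ has the cost $\int_0^\infty(x_i'Q_ix_i+u_i^2)\,dt$, where $Q_1=0$ and

$$Q_i=\operatorname{diag}\{16^6-1,\ 3(16^4-1),\ 3(16^2-1)\},\qquad i\ge2 .$$

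By the return difference equality, the local LQR gains $F_i$ give the characteristic polynomials $(s+1)^3$ for $i=1$ and $(s+16)^3$ for $i\geq 2$.

### B. Failure of plain averaging

The natural adaptation of the law in [1] subtracts the mean of the locally desired inputs:

$$u_i=F_ix_i-\tfrac1{28}\textstyle\sum_jF_jx_j .$$

It meets the constraint. By the determinant formula for a rank-one update, its characteristic polynomial is the product of the local ones times

$$\frac1{28}\sum_i\bigl(1+F_i(sI-A-BF_i)^{-1}B\bigr)=\frac{(s+16)^3+27(s+1)^3}{28(s+16)^3}.$$

The numerator equals $(4s+19)(7s^2-s+217)$, so the closed loop is unstable. Thus one agent with a different cost is enough to make the averaging law fail.

## III. LQR COORDINATION OF HETEROGENEOUS AGENTS

### A. Problem statement

Fix $n$, $m$ and $\bar F\in\mathbb R^{m\times n}$. An *agent* is a real triple $\theta=(A_\theta,B_\theta,Q_\theta)$ with $n$ states and $m$ inputs such that

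- $A_\theta+B_\theta\bar F$ is Hurwitz;
- $Q_\theta\ge0$, and $(Q_\theta,A_\theta)$ has no unobservable imaginary modes.

A *group* consists of agents $\theta_1,\dots,\theta_\nu$ and weights $\mu_i\ne0$ with $\sum_i\mu_i^2=1$. We abbreviate the subscript $\theta_i$ to $i$. The problem is

$$\begin{aligned}
\text{minimize}\quad&\mathcal J=\sum_i\mathcal J_i,\qquad \mathcal J_i=\int_0^\infty(x_i'Q_ix_i+u_i'u_i)\,dt,\\
\text{subject to}\quad&\dot x_i=A_ix_i+B_iu_i,\quad x_i(0)=x_{i0},\\
&\textstyle\sum_i\mu_i(u_i-\bar Fx_i)=0,
\end{aligned}\tag{1}$$

over controls for which all $u_i$ and $x_i$ lie in $L^2$. For identical agents this is problem (7) of [1].

### B. Problem solution

Each agent has a unique stabilizing solution $X_\theta$ of the Riccati equation [9, Ch. 13]

$$A_\theta'X_\theta+X_\theta A_\theta+Q_\theta-X_\theta B_\theta B_\theta'X_\theta=0 .$$

Put

$$F_\theta=-B_\theta'X_\theta,\qquad H_\theta=A_\theta+B_\theta F_\theta,\qquad C_\theta=F_\theta-\bar F,$$

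$$G_\theta(s)=I+C_\theta(sI-H_\theta)^{-1}B_\theta .$$

Both $G_\theta$ and $G_\theta^{-1}$ are stable, since $H_\theta-B_\theta C_\theta=A_\theta+B_\theta\bar F$. Let $\mathcal G_\theta$ be the causal operator on $L^2$ with transfer function $G_\theta$, and let $\mathcal O_\theta$ map $\xi$ to the signal $C_\theta e^{H_\theta t}\xi$.

Stack the states and inputs into $x$ and $u$. Let $F$, $H$, $B$ be block diagonal with blocks $F_i$, $H_i$, $B_i$. Let $C$, $D$, $\mathcal G$, $\mathcal O$ be block rows with blocks $\mu_iC_i$, $\mu_iI_m$, $\mu_i\mathcal G_i$, $\mu_i\mathcal O_i$. Then $DD'=I$, and $\Pi=I-D'D$ is an orthogonal projection.

The permitted controls correspond exactly to $v=u-Fx\in L^2$. Completion of squares gives $\mathcal J_i=x_{i0}'X_ix_{i0}+\|v_i\|_2^2$. Since $\dot x=Hx+Bv$, the constraint becomes

$$Cx+Dv=\mathcal Ox_0+\mathcal Gv=0. \tag{2}$$

If $\gamma$ bounds the $H^\infty$ norms of all $G_i$ and $G_i^{-1}$, then

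$$\gamma^{-2}I\le\mathcal W:=\mathcal G\mathcal G^*=\sum_i\mu_i^2\mathcal G_i\mathcal G_i^*\le\gamma^2I. \tag{3}$$

The unique solution of (2) of least norm is therefore

$$v_\star=-\mathcal G^*\lambda,\qquad\lambda=\mathcal W^{-1}\mathcal Ox_0. \tag{4}$$

With $Y:=\mathcal O^*\mathcal W^{-1}\mathcal O$, every solution of (2) satisfies

$$\|v\|_2^2=x_0'Yx_0+\|v-v_\star\|_2^2. \tag{5}$$

To write (4) as a feedback, let $\mathcal S_t$ be the left shift by $t$. It commutes with $\mathcal G^*$, and

$$(\mathcal G^*\lambda)(t)=D'\lambda(t)+B'\mathcal O^*\mathcal S_t\lambda .$$

The constraint from time $t$ onwards reads $\mathcal Ox(t)+\mathcal G\mathcal S_tv_\star=0$. Hence $\mathcal S_t\lambda=\mathcal W^{-1}\mathcal Ox(t)$ and $v_\star=-D'\lambda-B'Yx$. Substitution into $Cx+Dv_\star=0$ gives

$$\lambda=(C-DB'Y)x,\qquad v_\star=-Lx,\qquad L:=D'C+\Pi B'Y. \tag{6}$$

All optimal trajectories lie in $L^2$, so $H_\star:=H-BL$ is Hurwitz. Because $\|v_\star\|_2^2=x_0'Yx_0$ for all $x_0$,

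$$H_\star'Y+YH_\star+L'L=0. \tag{7}$$

*Theorem 3.1:* For every group, the unique solution of (1) is

$$u_i=F_ix_i+\mu_i\sum_j\mu_j(\bar F-F_j)x_j-(\Pi B'Yx)_i, \tag{8}$$

and its cost is $\mathcal J_{\rm opt}=\sum_ix_{i0}'X_ix_{i0}+x_0'Yx_0$. The rank of $\Pi B'Y$ equals the dimension of the real linear span of the columns of all differences $G_i(s)-G_j(s)$. In particular, the averaging law formed by the first two terms of (8) is optimal for all initial states if and only if $G_1=\dots=G_\nu$.

*Proof:* The law and its cost follow from (5) and (6). By (3), $\ker Y=\ker\mathcal O$, so

$$\operatorname{rank}\Pi B'Y=\operatorname{rank}YB\Pi=\operatorname{rank}\mathcal OB\Pi .$$

In the Laplace domain, the range of $\mathcal OB\Pi$ consists of the functions $\sum_i(G_i-I)\xi_i$ with $\sum_i\xi_i=0$. These are the functions $\sum_{i\ge2}(G_i-G_1)\xi_i$ with arbitrary $\xi_2,\dots,\xi_\nu$. The last claim follows from uniqueness. □

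### C. Discussion

*1) Identical agents:* In this case the last term of (8) vanishes. Also, $Y=(\mu\mu')\otimes Y_1$, where $Y_1$ belongs to the group with a single agent. That agent must use $u=\bar Fx$, so $Y_1=\bar X-X_1$, where $\bar X$ is the cost matrix of this law. This recovers [1, Thm. 3.1].

*2) Cost per agent:* By (3) and (4), coordination costs agent $i$

$$\mu_i^2\|\mathcal G_i^*\lambda\|_2^2\le\mu_i^2\gamma^4x_0'Yx_0 .$$

The factor $\mu_i^2$ found in [1, Prop. 3.2] therefore persists.

*Remark 3.1 (the multiplier):* Formula (4) is the classical decomposition by a price, here $\lambda$; see [10] for its use with heterogeneous loads. Although $\lambda$ has only $m$ components, $\mathcal G_i^*$ is anticausal, so each agent needs the future of the price. The last term of (8) supplies this forecast. ▽

### D. Example (cont'd)

In Section II the differences $G_i-G_j$ span a space of dimension one. A single additional shared scalar thus restores stability and gives the exact optimum.

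## IV. THE RANK NEEDED FOR A GIVEN ACCURACY

### A. Problem statement

Let $\Theta$ be a nonempty compact set of agents. From now on, groups are drawn from $\Theta$, with repetitions allowed.

Consider controllers $u=Kx$ with a proper real-rational $K(s)$ and zero initial controller state. Call $K$ *feasible* if it is internally stabilizing and meets the constraint in (1) for every $x_0$. It has *coordination rank at most $r$* if $K=K_{\rm d}+K_{\rm c}$, where $K_{\rm d}$ is proper, rational and block diagonal, and $K_{\rm c}$ has normal rank at most $r$. For a static gain, this means that $r$ shared scalar sums suffice. The law of [1] has coordination rank at most $m$.

For feasible $K$, define the matrix $\mathcal E_K\ge0$ by

$$\mathcal J-\mathcal J_{\rm opt}=x_0'\mathcal E_Kx_0 .$$

Then $\|\mathcal E_K\|$ is the largest excess cost over unit initial states, and $\operatorname{tr}\mathcal E_K$ is the expected excess cost when $\mathbb E\,x_0x_0'=I$. Neither is divided by $\nu$.

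Let $r_\varepsilon$ be the least $r$ such that every group has a feasible controller of coordination rank at most $r$ with $\|\mathcal E_K\|\le\varepsilon$.

Two sets of poles govern $r_\varepsilon$:

$$E=\bigcup_{\theta\in\Theta}\operatorname{spec}H_\theta,\qquad\mathcal P=\bigcup_{\theta\in\Theta}\{\text{poles of }G_\theta\}\subset E .$$

By the implicit function theorem, $X_\theta$ is continuous in $\theta$. Hence $E$ is a compact subset of the open left half-plane. For any nonempty compact set $Z$ in this half-plane, define

$$\rho(Z)=\inf_{k\ge1}\ \inf_b\ \max_{z\in Z}|b(z)|^{1/k},\qquad b(s)=\prod_{j=1}^k\frac{s-q_j}{s+q_j^*},\quad\operatorname{Re}q_j<0. \tag{9}$$

We call $b$ a Blaschke product of degree $k$. Let $\mathcal K_b$ be the $km$-dimensional space of $\mathbb C^m$-valued signals whose Laplace transforms are strictly proper with denominator $\prod_j(s-q_j)$. For degree zero, $b=1$ and $\mathcal K_b=\{0\}$. We need two classical facts and include their proofs.

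*Lemma 4.1:* Let $H_0$ be Hurwitz and let $C_0$ have $m$ rows, both possibly complex. The $L^2$ distance from $C_0e^{H_0t}\xi$ to $\mathcal K_b$ equals $\|C_0e^{H_0t}b(H_0)\xi\|_2$.

*Proof:* Write $b=\pi/\tilde\pi$ with the numerator and denominator in (9). Then

$$(sI-H_0)^{-1}=\frac{(sI-H_0)^{-1}\bigl(\pi(s)I-\tilde\pi(s)b(H_0)\bigr)}{\pi(s)}+\frac{(sI-H_0)^{-1}b(H_0)}{b(s)} .$$

The first numerator is a polynomial of degree less than $k$, because $\pi(H_0)=\tilde\pi(H_0)b(H_0)$. So the first term contributes an element of $\mathcal K_b$. Multiplication by $b$ is unitary on the imaginary axis. It makes all elements of $\mathcal K_b$ antistable and turns the second term into the stable function $(sI-H_0)^{-1}b(H_0)$. The contribution of the second term is thus orthogonal to $\mathcal K_b$ and has the stated norm. □

*Lemma 4.2:* Always $\rho(Z)<1$. If the real parts or the imaginary parts of the points of $Z$ cover an interval of length $d>0$, then $\rho(Z)>0$.

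*Proof:* For the first claim take $b=(s+1)/(s-1)$. For the second, let $\zeta=\max_Z|z|$. Factors with $|q_j|\ge2\zeta$ have modulus at least $1/3$ on $Z$. The other $k_1$ factors have denominators of modulus at most $3\zeta$. Their numerators do not increase in modulus when $z$ and $q_j$ are projected onto the relevant axis. A monic polynomial of degree $k_1$ reaches modulus $(d/4)^{k_1}$ on any interval of length $d$. Hence $\rho(Z)\ge d/(12\zeta)$. □

Below, $c$ denotes positive constants that may change from line to line. They depend on $\Theta$, $\bar F$ and the rate parameter $\varrho$ where one is present. They never depend on the group or on $r$.

By compactness, $\gamma$, $\|H\|$ and $\|B\|$ are at most $c$, and $\|e^{Ht}\|\le ce^{-t/c}$. Since $\sum_i\mu_i^2=1$, also $\|C\|\le c$ and $\|\mathcal O\|_F\le c$. Therefore $\|Y\|$, $\|L\|$ and $\|H_\star\|$ are at most $c$. The optimal state satisfies $\|x\|_2\le c(|x_0|+\|v_\star\|_2)\le c|x_0|$. Consequently, the solution $P$ of the following Lyapunov equation is uniformly bounded:

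$$H_\star'P+PH_\star=-I,\qquad c^{-1}I\le P\le cI. \tag{10}$$

The lower bound holds because every eigenvalue of $P$ is at least $1/(2\|H_\star\|)$.

### B. A scalable design

We restrict the price to a space of Laguerre functions and then compress the result. Choose integers $r$ and $N$ with $Nm\ge r$. Let $\Phi:\mathbb R^{Nm}\to L^2$ be an isometry onto the span of the signals $t^le^{-t}e_a$, where $0\le l<N$ and $1\le a\le m$.

1) From its own data, agent $i$ computes the matrices $M_i=\Phi^*\mathcal O_i$ and $W_i=\Phi^*\mathcal G_i\mathcal G_i^*\Phi$.

2) Three averages are formed once, offline:
$$\bar W=\sum_i\mu_i^2W_i,\qquad\bar R=\sum_i\mu_i^2M_iM_i',\qquad\bar B=\sum_i\mu_i^2M_iB_i .$$

3) Let the columns of $U$ be orthonormal eigenvectors of $\bar W^{-1/2}\bar R\bar W^{-1/2}$ for its $r$ largest eigenvalues. Put $T=U'\bar W^{-1/2}$.

The control law is

$$\begin{aligned}
z&=\textstyle\sum_j\mu_jTM_jx_j\in\mathbb R^r,\\
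u_i&=F_ix_i+\mu_i\textstyle\sum_j\mu_j(\bar F-F_j)x_j-\mu_i(M_iB_i-\bar B)'T'z .
\end{aligned}\tag{11}$$

It is static and has coordination rank at most $r+m$.

*Proposition 4.3:* Let $\rho(E)<\varrho<1$. There are constants $r_0$, $\kappa\geq 1$ and $c$, independent of the group, such that for $r\ge r_0$ and $N\ge\kappa r$ the law (11) is feasible and

$$\operatorname{tr}\mathcal E_K\le c\,\varrho^{4r/m}.$$

*Proof:* Put $M=\Phi^*\mathcal O$, $Y_N=M'\bar W^{-1}M$ and $\hat Y=M'T'TM$. Since $\bar R=MM'$, the matrix $\hat Y$ is the truncation of $Y_N$ to its $r$ largest eigenvalues. The law (11) is (8) with $Y$ replaced by $\hat Y$. It meets the constraint because $D\Pi=0$.

We first bound $Y-Y_N$. Since $\bar W=\Phi^*\mathcal W\Phi$, completion of squares gives

$$x_0'(Y-Y_N)x_0=\min_\eta\,\langle\lambda-\Phi\eta,\mathcal W(\lambda-\Phi\eta)\rangle\ge0 .$$

By (6), $\lambda(t)=(C-DB'Y)e^{H_\star t}x_0$. Apply Lemma 4.1 with $b=((s+1)/(s-1))^N$, for which $\mathcal K_b$ is the complexified range of $\Phi$. With $\Gamma=(H_\star+I)(H_\star-I)^{-1}$, we get

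$$\operatorname{tr}(Y-Y_N)\le\gamma^2\|\mathcal W^{-1}\mathcal O\,\Gamma^N\|_F^2\le c\|\Gamma^N\|^2 .$$

By (10),

$$P-\Gamma'P\Gamma=2(H_\star'-I)^{-1}(H_\star-I)^{-1}\ge P/c .$$

Hence $\|\Gamma^N\|\le ce^{-N/c}$. For large enough $\kappa$, this gives $\operatorname{tr}(Y-Y_N)\le c\varrho^{2r/m}$.

Next we bound the truncation error. Choose a Blaschke product $b_0$, of degree $k_0$, with $\max_E|b_0|<\varrho^{k_0}$. The matrices $b_0(H_\theta)$ form a compact set, and their spectra lie inside the circle of radius $\varrho^{k_0}$. Cauchy's formula on this circle gives $\|b_0(H_\theta)^l\|\le c\varrho^{k_0l}$ for all $\theta\in\Theta$ and $l\geq0$. The block-diagonal matrix $H$ obeys the same bound.

Take $l=\lfloor r/(mk_0)\rfloor$, so that $\dim\mathcal K_{b_0^l}\le r$. Then $Y_N\le Y\le\gamma^2\mathcal O^*\mathcal O$ and Lemma 4.1 give

$$\operatorname{tr}(Y_N-\hat Y)\le\gamma^2\sum_{j>r}\sigma_j(\mathcal O)^2\le\gamma^2\|\mathcal O\,b_0(H)^l\|_F^2\le c\varrho^{2r/m}.$$

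Thus $\Delta:=Y-\hat Y$ satisfies $\Delta\ge0$ and $\operatorname{tr}\Delta\le c\varrho^{2r/m}$.

The closed-loop matrix is $\hat H=H_\star+B\Pi B'\Delta$. If $r_0$ is large enough, (10) gives $\hat H'P+P\hat H\le-I/2$. Hence $\|e^{\hat Ht}\|\le ce^{-t/c}$, and the law is feasible.

Finally, in closed loop $v=-Lx+w$ with $w=\Pi B'\Delta x$. Because $w=\Pi w$, we have $L'w=YBw$, and (7) yields

$$\tfrac{d}{dt}\,x'Yx+|v|^2=|w|^2 .$$

The excess cost is therefore $\|w\|_2^2$, and

$$\operatorname{tr}\mathcal E_K=\int_0^\infty\|\Pi B'\Delta e^{\hat Ht}\|_F^2\,dt\le c(\operatorname{tr}\Delta)^2\le c\varrho^{4r/m}.\qquad\square$$

### C. Lower bounds

A competing controller may use any local dynamics $K_{\rm d}$. To remove their effect, we duplicate the agents, excite one set of copies, and observe another.

*Lemma 4.4:* Let $\vartheta_1,\dots,\vartheta_\tau\in\Theta$, and put

$$\mathcal H=\begin{bmatrix}\mathcal O_{\vartheta_1}B_{\vartheta_1}&\cdots&\mathcal O_{\vartheta_\tau}B_{\vartheta_\tau}\end{bmatrix}.$$

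For every $\nu\ge2\tau$ there is a group of $\nu$ equally weighted agents in which every feasible $K$ of coordination rank at most $r$ satisfies

$$\|\mathcal E_K\|\ge\frac{\sigma_{r+m+1}(\mathcal H)^4}{c\,\tau^5},$$

where $c$ depends only on $\Theta$ and $\bar F$.

*Proof:* Let $\ell=\lfloor\nu/(2\tau)\rfloor\ge\nu/(4\tau)$. For each type $\vartheta_l$, take two disjoint sets of $\ell$ copies. Give the remaining agents the first type, and let $\mu_i=\nu^{-1/2}$.

Let $\Lambda$ be the $\nu\times\tau$ incidence matrix of agents and types. Let the columns of $U_1$ and $U_2$ be the normalized indicator vectors of the first and second sets of copies, respectively. Then $\|\Lambda\|^2\le\nu$ and $U_1'\Lambda=U_2'\Lambda=\sqrt\ell\,I$. For a $\nu m\times\nu n$ matrix $V$, write

$$\tilde V=(U_1'\otimes I_m)V(U_2\otimes I_n).$$

This compression annihilates block-diagonal matrices.

With $R=(sI-H)^{-1}$, the map from $x_0$ to the Laplace transform of $v$ is $V_K=(K-F)(I-RB(K-F))^{-1}R$. It satisfies

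$$V_K-V_{K_{\rm d}}=\bigl(I-(K_{\rm d}-F)RB\bigr)^{-1}K_{\rm c}\bigl(I-RB(K-F)\bigr)^{-1}R .$$

The inverses exist as rational matrices because $R$ is strictly proper, so $K_{\rm d}$ need not be stabilizing. As $V_{K_{\rm d}}$ is block diagonal, $\tilde V_K(\mathrm j\omega)$ has rank at most $r$ for almost every $\omega$.

The optimal map is $V_\star=-L(sI-H_\star)^{-1}$. By (4), its $(i,j)$ block is the transform of $-\nu^{-1}\mathcal G_i^*\mathcal W^{-1}\mathcal O_j$, which depends on $i$ and $j$ only through their types. Hence, for some $V_0$,

$$V_\star=\nu^{-1}(\Lambda\otimes I_m)V_0(\Lambda'\otimes I_n),\qquad\tilde V_\star=(\ell/\nu)V_0 .$$

It follows that

$$\sigma_{r+1}(\tilde V_\star(\mathrm j\omega))\ge\frac{\sigma_{r+1}(V_\star(\mathrm j\omega))}{4\tau}\ge\frac{\sigma_{r+1}(L)}{4\tau(|\omega|+\|H_\star\|)} .$$

Now sum (5) over the $\tau n$ orthonormal columns of $U_2\otimes I_n$. Parseval's identity and the Eckart–Young theorem give

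$$\tau n\|\mathcal E_K\|\ge\frac1{2\pi}\int_{\mathbb R}\|(\tilde V_K-\tilde V_\star)(\mathrm j\omega)\|_F^2\,d\omega\ge\frac{\sigma_{r+1}(L)^2}{c\tau^2}.$$

The matrix $L-B'Y=D'(C-DB'Y)$ has rank at most $m$. Also, $\mathcal OB(U_1\otimes I_m)=\sqrt{\ell/\nu}\,\mathcal H$. Using (3), we obtain for $j=r+m+1$

$$\sigma_{r+1}(L)\ge\sigma_j(B'Y)\ge\frac{\sigma_j(B'YB)}c\ge\frac{\sigma_j(\mathcal OB)^2}c\ge\frac{\sigma_j(\mathcal H)^2}{c\tau}.$$

The last two displays prove the claim. □

It remains to choose the types. Any continuum of poles gives an exponential lower bound.

*Proposition 4.5:* Suppose that $\mathcal P$ contains a connected set with more than one point. Then there is $\alpha\in(0,1)$ with the following property. For all $r\ge0$ and $\nu\ge4(r+m)$, some group of $\nu$ equally weighted agents has $\|\mathcal E_K\|\ge\alpha^{r+1}$ for every feasible $K$ of coordination rank at most $r$.

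*Proof:* For $l\in\mathbb N$, let $\mathcal P_l$ consist of those $p$ for which some $\theta\in\Theta$ has $p\in\operatorname{spec}H_\theta$ and

$$|f(p)|\le l\,\|\mathcal O_\theta f(H_\theta)B_\theta\|_F\quad\text{for all complex polynomials }f. \tag{12}$$

These conditions are closed in $(p,\theta)$, so $\mathcal P_l$ is compact. Inequality (12) extends to Blaschke products, because $b(H_\theta)$ is a polynomial in $H_\theta$ and $p$ is an eigenvalue.

Every pole $p$ of a $G_\theta$ lies in some $\mathcal P_l$. Indeed, if $\mathcal O_\theta f(H_\theta)B_\theta=0$, then $f$ annihilates the state matrix of a minimal realization of $G_\theta$, so $f(p)=0$. Thus $\mathcal O_\theta f(H_\theta)B_\theta\mapsto f(p)$ is a well-defined linear functional on a finite-dimensional space, and it is bounded.

The projection of $\mathcal P$ onto one of the axes contains an interval. By Baire's theorem, so does the projection of some $\mathcal P_l$. Fix this $l$. By Lemma 4.2, $\rho_0:=\rho(\mathcal P_l)>0$.

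Put $q=r+m$ and choose $\tau=2q$ types successively. At step $j$, let the zeros of $b$ be the $n(j-1)$ eigenvalues of $H_{\vartheta_1},\dots,H_{\vartheta_{j-1}}$, counted with multiplicity. All earlier columns of $\mathcal H$ then lie in $\mathcal K_b$. By (9), some $p\in\mathcal P_l$ has $|b(p)|\ge\rho_0^{n(j-1)}$. Let $\vartheta_j$ be an agent witnessing $p\in\mathcal P_l$. By (12) and Lemma 4.1, some column $f_j$ of $\mathcal O_{\vartheta_j}B_{\vartheta_j}$ lies at distance at least $\rho_0^{n(j-1)}/(l\sqrt m)$ from $\mathcal K_b$.

The product of the singular values of $[f_1\ \cdots\ f_{2q}]$ equals the product of the distances from each $f_j$ to the span of its predecessors. Each singular value is at most $c\sqrt q$. Therefore

$$(c\sqrt q)^q\,\sigma_{q+1}(\mathcal H)^q\ge(l\sqrt m)^{-2q}\rho_0^{2nq^2}.$$

So $\sigma_{q+1}(\mathcal H)\ge\rho_0^{2nq}/(c\sqrt q)$. Lemma 4.4 gives $\|\mathcal E_K\|\ge\rho_0^{8nq}/(cq^7)$, which is at least $\alpha^{r+1}$ for a sufficiently small fixed $\alpha$. □

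When all parameters can vary, the exponent of Proposition 4.3 can be matched. Openness below refers to the linear space of triples $(A,B,Q)$ with symmetric $Q$.

*Proposition 4.6:* Suppose that $\Theta$ is the closure of a connected open set $\Omega$. Then $\rho(E)>0$. Let $0<\varrho<\rho(E)$. For all $r\ge0$ and $\nu\ge12n^2(r+2m)$, some group of $\nu$ equally weighted agents has

$$\|\mathcal E_K\|\ge\varrho^{4r/m}/c$$

for every feasible $K$ of coordination rank at most $r$.

*Proof:* In this proof $H$, $B$ and $X=X'$ are matrices of a single agent. Define

$$\Psi(H,B,X)=(H+BB'X,\ B,\ -H'X-XH-XBB'X).$$

Every agent equals $\Psi(H_\theta,B_\theta,X_\theta)$. Conversely, suppose that $H$ is Hurwitz and $\theta=\Psi(H,B,X)\in\Omega$. Substitution shows that $X$ is the stabilizing Riccati solution, so $X_\theta=X$ and $H_\theta=H$.

*Step 1: passing to the interior.* We find a compact $\Theta_1\subset\Omega$ such that $E_1=\bigcup_{\theta\in\Theta_1}\operatorname{spec}H_\theta$ has $\rho(E_1)>\varrho$.

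Fix $\theta_0\in\Omega$. For some $d_0\in(0,1)$, the path $\Psi(H_{\theta_0}-tI,B_{\theta_0},X_{\theta_0})$, $0\le t\le3d_0$, stays in $\Omega$. Along it, every closed-loop pole moves left by $3d_0$. In particular, $\rho(E)>0$ by Lemma 4.2.

Let $0<d<d_0$. Since $\Omega$ is dense in $\Theta$, the closed-loop poles of finitely many agents in $\Omega$ form a $d^2$-net of $E$. Join each of these agents to $\theta_0$ by a path in $\Omega$, and continue along the path above. Let $\Theta_1$ be the union of these paths.

Eigenvalues can be followed continuously along a path [11, §II.5.2]. For each $p\in E$, some eigenvalue branch starts within $d^2$ of $p$ and has diameter greater than $2d$. Thus, for every $t\in[d^2,d]$, there is $z_t\in E_1$ with $|z_t-p|=t$.

Let $a_0=\min_E|\operatorname{Re}z|$, and let $b$ be as in (9). Then

$$|z_t-q_j|\ge\bigl|t-|p-q_j|\bigr|,\qquad|z_t+q_j^*|\le(1+d/a_0)\,|p+q_j^*| .$$

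The real polynomial $f(t)=\prod_j(t-|p-q_j|)/|p+q_j^*|$ is therefore bounded in modulus on $[d^2,d]$ by $(1+d/a_0)^k\max_{E_1}|b|$. Moreover, $|f(0)|=|b(p)|$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$|f(0)|\le\Bigl(\frac{1+\sqrt d}{1-\sqrt d}\Bigr)^k\max_{[d^2,d]}|f| .$$

As $p$ and $b$ were arbitrary,

$$\rho(E)\le(1+d/a_0)\,\frac{1+\sqrt d}{1-\sqrt d}\,\rho(E_1).$$

Fix $d$ so small that $\rho_1:=\rho(E_1)>\varrho$.

*Step 2: isolating a pole.* We show that for $p\in E_1$ and $1\le a\le m$, the signal $e^{pt}e_a$ is a combination of columns of $\mathcal O_\theta B_\theta$ for $6n^2$ agents $\theta\in\Omega$, with coefficients bounded by $c$.

Take $\Psi(H,B,X)\in\Theta_1$ with $H$ Hurwitz, $Hy=py$ and $|y|=1$. For indices $i,j$, let $S$ be the symmetric permutation matrix exchanging $e_i$ and $e_j$, with $S=I$ if $i=j$. Put $B_\beta=B+\beta e_je_a'$. By compactness of $\Theta_1$, there is a single $\delta>0$ such that all triples $\Psi(H,B_\beta,X+\eta S)$ with $|\beta|,|\eta|\le\delta$ lie in $\Omega$. For such an agent, $\mathcal O_\theta B_\theta$ is the function

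$$g_{\beta,\eta}(t)=-\bigl(B_\beta'(X+\eta S)+\bar F\bigr)e^{Ht}B_\beta .$$

The difference $h_\beta=g_{\beta,\delta}-g_{\beta,0}$ is quadratic in $\beta$, and

$$h_\delta-2h_0+h_{-\delta}=-2\delta^3(e^{Ht})_{ij}\,e_ae_a' .$$

Six agents thus produce $(e^{Ht})_{ij}e_a$. The claim follows from $e^{pt}=\sum_{i,j}y_i^*y_j(e^{Ht})_{ij}$.

*Step 3: separating the poles.* Put $k=\lfloor r/m\rfloor+2$. Choose $p_1,\dots,p_k\in E_1$ to maximize

$$\prod_{j<l}\frac{|p_j-p_l|}{|p_j+p_l^*|}.$$

The maximum is positive because $E_1$ is infinite. Let $b_j$ be the Blaschke product with zeros $p_l$, $l\ne j$. Maximality and (9) give

$$|b_j(p_j)|=\max_{E_1}|b_j|\ge\rho_1^{k-1}.$$

Define $\mathcal F\xi=\sum_je^{p_jt}\xi_j$ for $\xi_j\in\mathbb C^m$. All terms except the $j$th lie in $\mathcal K_{b_j}$. By Lemma 4.1, for every $j$,

$$\|\mathcal F\xi\|_2\ge\frac{|b_j(p_j)|\,|\xi_j|}{\sqrt{2|\operatorname{Re}p_j|}} .$$

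Hence $\sigma_{km}(\mathcal F)\ge\rho_1^k/(c\sqrt k)$.

Apply Step 2 to each of the $km$ columns of $\mathcal F$, using a separate list of types for each. This gives $\tau=6n^2km$ types and a factorization $\mathcal F=\mathcal H\Xi$, where $\Xi$ is block diagonal and $\|\Xi\|\le c$. Since $r+m+1\le km\le r+2m$, Lemma 4.4 applies and gives

$$\|\mathcal E_K\|\ge\rho_1^{4k}/(ck^7)\ge\varrho^{4r/m}/c.\qquad\square$$

### D. Problem solution

Together, the upper and lower bounds give our main result.

*Theorem 4.7:* Let $\Theta$ be a nonempty compact set of agents, each satisfying the assumptions of §III-A. Then $r_\varepsilon=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$. Moreover:

1) If $\mathcal P$ is finite, the optimal controller of every group has coordination rank at most $m(1+n|\mathcal P|)$.

2) If $\mathcal P$ contains a connected set with more than one point, then for all small $\varepsilon$,
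$$c^{-1}\ln(1/\varepsilon)\le r_\varepsilon\le c\ln(1/\varepsilon).$$

3) If $\Theta$ is the closure of a connected open set, then $0<\rho(E)<1$ and
$$\lim_{\varepsilon\to0}\frac{r_\varepsilon}{\ln(1/\varepsilon)}=\frac{m}{4\ln(1/\rho(E))}. \tag{13}$$

If $\Theta$ is semialgebraic, exactly one of cases 1 and 2 holds. All statements remain true if the definition of $r_\varepsilon$ is restricted to static controllers, is restricted to equal weights, or uses $\operatorname{tr}\mathcal E_K$ in place of $\|\mathcal E_K\|$.

*Proof:* By Lemma 4.2, $\rho(E)<1$. For each $\varrho\in(\rho(E),1)$, Proposition 4.3 gives

$$r_\varepsilon\le\frac{m\ln(1/\varepsilon)}{4\ln(1/\varrho)}+O(1).$$

In case 1, the columns of all $G_i-G_j$ are strictly proper with the common denominator $\prod_{p\in\mathcal P}(s-p)^n$. They span at most $mn|\mathcal P|$ dimensions, and Theorem 3.1 applies.

In case 2, Proposition 4.5 gives $\varepsilon\ge\alpha^{r_\varepsilon+1}$.

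In case 3, Proposition 4.6 gives $\varepsilon\ge\varrho^{4r_\varepsilon/m}/c$ for each $\varrho\in(0,\rho(E))$. Letting $\varrho$ tend to $\rho(E)$ in the upper and lower bounds proves (13).

If $\Theta$ is semialgebraic, so is the map $\theta\mapsto X_\theta$, which is defined by the Riccati equation and the Hurwitz inequalities. By the Tarski–Seidenberg theorem, $\mathcal P$ is semialgebraic, so it has finitely many connected components [12, Ch. 2]. Either all of them are points or case 2 holds.

Finally, the upper bounds were proved for static controllers, arbitrary weights and the trace. The lower bounds were proved for dynamic controllers, equal weights and the operator norm. This covers all the stated variants. □

### E. Discussion

*1) Scalability:* In the design (11), no matrix has a size that depends on $\nu$. Apart from averaging, the only central computation involves matrices of order $Nm$, and $N=O(\ln(1/\varepsilon))$ suffices. Both scalability properties of [1], for design and for implementation, therefore carry over at any fixed accuracy. The constraint is still met exactly.

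*2) Exact optimality:* In case 2, Proposition 4.5 shows that for each $\nu\ge4m$, some group of $\nu$ agents needs coordination rank greater than $\lfloor\nu/4\rfloor-m$ to attain its optimum. An exact analogue of [1, Thm. 3.1] with bounded rank is thus impossible for such a class. The lower bounds hold for all large $\nu$, so enlarging the group does not remove the worst-case loss.

*Remark 4.1 (earlier work):* Bounding singular values through rational approximation is a standard technique for matrix equations [6], and Lemma 4.1 is a form of the error formula for the ADI iteration. Kressner, Kürschner and Massei [7, §2.1] apply the technique to low-rank updates of Riccati equations. Their bounds involve the rank of the quadratic coefficient, which here generally grows with $\nu$.

The closest result to Proposition 4.3 that we know is due to Massei and Saluzzi [8, Thm. 2.4]. They allow a quadratic coefficient of full rank and bound the off-diagonal singular values of the Riccati solution, assuming that the numerical ranges of the open- and closed-loop matrices lie in the left half-plane. Our rate depends only on the spectra of individual agents. It applies to the cost of a feasible controller, and in case 3 it is matched by a lower bound over all finite-dimensional LTI controllers.

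The use of Blaschke products to compute widths goes back to Fisher and Micchelli [13]. The point selections in Propositions 4.5 and 4.6 are of Leja and Fekete type [14], and Step 1 uses Beurling's idea of circular projection. ▽

### F. Example: first-order agents

Let $n=m=1$ and $\bar F=0$. Let $\Theta$ be a compact box of triples $(A,B,Q)$ with nonempty interior, on which $A<0$ and $Q\ge0$. Then $H_\theta=-\sqrt{A^2+B^2Q}$, so $E=[-\omega_2,-\omega_1]$, where $\omega_1$ and $\omega_2$ are the extreme local bandwidths.

For an interval, (9) is Zolotarev's classical problem; see [6, §3]. With $\chi=\omega_1/\omega_2$ and $\mathsf K$ the complete elliptic integral of the first kind, its solution gives

$$\ln\frac1{\rho(E)}=\frac{\pi\,\mathsf K(\chi)}{\mathsf K(\sqrt{1-\chi^2})}\ge\frac{\pi^2}{2\ln(4/\chi)} .$$

By (13),

$$\lim_{\varepsilon\to0}\frac{r_\varepsilon}{\ln(1/\varepsilon)}=\frac{\mathsf K(\sqrt{1-\chi^2})}{4\pi\,\mathsf K(\chi)}\le\frac{\ln(4\omega_2/\omega_1)}{2\pi^2}.$$

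Even if the bandwidths differ by a factor of 1000, each tenfold reduction of the excess cost asymptotically takes less than one additional shared scalar.

## V. CONCLUDING REMARKS

The averaging law of Madjidian and Mirkin is optimal exactly when the agents share the transfer function $G_i$, and otherwise it may be unstable. Over any compact class of agents satisfying their assumptions, logarithmically many further averages give any prescribed accuracy, independently of the group size. We found the order of the required rank for compact semialgebraic classes, and its leading constant for compact closures of connected open sets.

The leading constant remains open for classes with empty interior, and we have not optimized the constants that govern moderate accuracies. The lower bounds concern the worst group in a class and finite-dimensional LTI controllers. Time-varying or nonlinear controllers, output feedback, and the communication limits of [2] are not covered.
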